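\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\N{\mathcal{N}}
\def\V{\mathcal{V}}
\def\W{\mathcal{W}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\hg{\hat{\gamma}}
\def\eps{\varepsilon}
\def\trace{\textup{Tr}}
\def\Null{\textup{Null}}

\begin{document}

\title[Tight hardness of verifying $s$-goodness]{Tight Hardness of Verifying $s$-Goodness\\ in Low-rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear transformation $\A$ on $n\times n$ matrices is $s$-good if nuclear norm minimization recovers every matrix of rank at most $s$ from its image. Kong, Tun\c{c}el and Xiu characterized this property by the inequality $\hg_s(\A)<1/2$, and sought verifiable conditions for it like those known for sparse vectors. We show that, in the worst case, essentially nothing can be verified. It is NP-hard to distinguish transformations that annihilate a rank-one matrix from those with $\hg_1\le\eps$. It is also NP-hard to distinguish transformations that are not $1$-good from those that are $n^{1-\eps}$-good. Under the Exponential Time Hypothesis, $n^{1-\eps}$ can be replaced by $(1/2-\eps)n$, and the constant $1/2$ is best possible. Under randomized reductions, these results hold for transformations with the optimal number $O(ns)$ of measurements. The main tool is a dimension-free theorem showing that $\hg_1$ decays exponentially under symmetric powers of a complex subspace.
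\end{abstract}

\maketitle

\section{Introduction}

In \emph{low-rank matrix recovery} (LMR) one observes $\A W$, where $\A:\R^{n\times n}\to\R^p$ is a known linear transformation, and wants to find the low-rank matrix $W$. The standard method \cite{FHB,RFP} is \emph{nuclear norm minimization} (NNM):
\begin{equation}\label{nnm}
\min\ \|X\|_*\quad\text{s.t.}\quad \A X=\A W.
\end{equation}
The transformation $\A$ is \emph{$s$-good} if every $W$ of rank at most $s$ is the only solution of (\ref{nnm}). A random transformation with $p=O(ns)$ is $s$-good with high probability \cite{CP}. It is a different matter to certify that a given transformation is $s$-good.

For \emph{sparse signal recovery} (SSR) by $\ell_1$-minimization, Juditsky and Nemirovski \cite{JN} gave a useful answer. Goodness is equivalent to $\hg_s<1/2$ for a certain number $\hg_s\le s\hg_1$, and $\hg_1$ can be computed by linear programming. Hence $1$-goodness is decidable in polynomial time, and a small value of $\hg_1$ certifies a high level of goodness. For a sensing matrix with the restricted isometry property (RIP) of order $s$, the certified level is of order at least $\sqrt s$.

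Kong, Tun\c{c}el and Xiu \cite{KTX} set out to carry this program over to LMR. They introduced the matrix $G$-number $\hg_s(\A)$ and showed that it again characterizes $s$-goodness. To obtain verifiable conditions they proposed an upper bound on $\hg_s(\A)$. This bound is a semi-infinite program over all pairs of singular bases, and no polynomial-time method for it was given. Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN} later found a sufficient condition that can be checked efficiently. This leaves the question of how much any efficient condition can be guaranteed to certify. If $\A$ is $s$-good for a very large $s$, can one at least certify that it is $1$-good?

We answer this question in the negative, over the whole possible range of $s$. For every fixed $\eps>0$, the two cases in each of the following rows cannot be distinguished in polynomial time. Here ETH is the Exponential Time Hypothesis.
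\begin{center}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{l|l|l|l}
bad case & good case & assumption & \\ \hline
$\A$ annihilates a rank-one matrix & $\hg_1\le\eps$ & P $\ne$ NP & Theorem \ref{t:one}\\
$\hg_1\ge1-\eps$ & $\hg_s\le\eps$ for $s\le n^{1-\eps}$ & P $\ne$ NP & Theorem \ref{t:poly}\\
$\hg_1\ge1-\eps$ & $\hg_s\le s/n+\eps$ for all $s$ & ETH & Theorem \ref{t:half}
\end{tabular}
\end{center}
Every non-injective transformation satisfies $s/n\le\hg_s\le1$. The last row therefore says that the two extremes cannot be told apart. In the bad case, NNM fails almost completely on some rank-one matrix. In the good case, it recovers every matrix of rank below $(1/2-\eps)n$.

In Section 2 we collect definitions and some facts on symmetric tensors. In Section 3 we prove that the $G$-number decays exponentially under symmetric powers, at a rate independent of the dimension. In Section 4 we combine this with the PCP theorem to get the first row, together with almost polynomial gaps under stronger assumptions. The other two rows are proved in Section 5. In Section 6 we reduce the number of measurements to $O(ns)$ and compare our results with earlier ones. The closest of these are due to Harrow and Montanaro \cite{HM} and to Guruswami, Ren and Tang \cite{GRT}.

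For a real or complex matrix $X$, let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be its singular values. We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, and $\|X\|_{s,*}$ for the sum of the $s$ largest singular values. The transpose is $X^T$, the conjugate transpose is $X^H$, and $X\oplus Y$ is the block diagonal matrix with blocks $X,Y$. For a vector, $\|\cdot\|$ is the Euclidean norm. Finally, $[d]:=\{1,\ldots,d\}$ and $x_+:=\max\{x,0\}$.

\section{Preliminaries}

\subsection{Definitions}

\begin{Definition}
For a subspace $\V\subseteq\R^{n\times n}$ and $s\in[n]$, let
$$\hg_s(\V):=\max\{\|X\|_{s,*}: X\in\V,\ \|X\|_*\le1\}.$$
For a linear transformation $\A$, let $\hg_s(\A):=\hg_s(\Null(\A))$, and let $s_*(\A)$ be the largest $s\in\{0,\ldots,n\}$ for which $\A$ is $s$-good.
\end{Definition}

By \cite[Theorem 3.2 and Corollary 3.3]{KTX}, this is the $G$-number of that paper, and $\A$ is $s$-good if and only if $\hg_s(\A)<1/2$; see also \cite{OH}. Since $\|X\|_{s,*}\ge(s/n)\|X\|_*$, a non-injective $\A$ has $s_*(\A)<n/2$.

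Suppose $\hg_1(\A)\ge1-\eps$. Then $\Null(\A)$ contains a matrix $W-Z$ with $W$ of rank one and $\|Z\|_*\le\frac{\eps}{1-\eps}\|W\|_*$. Every solution of (\ref{nnm}) for this $W$ has nuclear norm at most $\|Z\|_*$, so NNM returns almost zero.

All transformations and subspaces in our reductions are rational. A subspace given by equations or by a spanning set can be written as $\Null(\A)$ in polynomial time, with $p$ equal to its codimension. It is therefore enough to construct subspaces. Fixed parameters such as $\eps$ may be taken rational and less than $1/2$.

ETH asserts that, for some $c>0$, 3-SAT with $m_0$ clauses cannot be solved in time $O(2^{cm_0})$; see \cite{IPZ} for this formulation. \emph{Randomized ETH} asserts the same for bounded-error randomized algorithms. We use the following form of the PCP theorem. It combines \cite{Dinur} with the linear-size degree reduction of \cite{PY}.

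\begin{Theorem}[\cite{Dinur,PY}]\label{t:pcp}
There are a constant $\delta\in(0,1)$ and a polynomial-time map that takes a 3-CNF formula with $m_0\ge2$ clauses to a formula $\varphi$ with the following properties. It has $m$ clauses, where $m_0\le m\le m_0(\log 2m_0)^{O(1)}$. Each clause has at most three literals, and each variable occurs at most five times. If the input is satisfiable, so is $\varphi$. Otherwise no assignment satisfies more than $(1-\delta)m$ clauses of $\varphi$.
\end{Theorem}

\subsection{Symmetric tensors}

A \emph{tensor of order $q$} is a complex array $T=(T_{i_1\ldots i_q})$ with indices in $[d]$, and $\|T\|_F$ is the Euclidean norm of this array. It is \emph{symmetric} if it is invariant under permutations of the $q$ positions.

For $S\subseteq[q]$, let $T_S$ be the matrix whose rows are indexed by the indices in positions $S$, and whose columns are indexed by the other indices. Put $T_{(a)}:=T_{\{1,\ldots,a\}}$. For symmetric $T$, the singular values of $T_S$ depend only on $|S|$.

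For $w\in\C^d$, the \emph{contraction} $T[w]$ is the tensor with entries $\sum_iw_iT_{i\,i_2\ldots i_q}$. We write $T[w_1,\ldots,w_l]$ for successive contractions, and $T[w^l]$ if all $l$ vectors equal $w$. Set $\lambda(0):=0$ and, for $T\neq0$,
$$\lambda(T):=\max_{\|w\|=1}\frac{\|T[w]\|_F^2}{\|T\|_F^2}=\frac{\|T_{(1)}\|^2}{\|T\|_F^2}\le1.$$

Let $g,g_1,g_2,\ldots$ be independent standard complex Gaussian vectors in $\C^d$. The coordinates of $g$ satisfy
\begin{equation}\label{wick}
\E\,g(i)g(j)\overline{g(i')}\,\overline{g(j')}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}.
\end{equation}
For $0\le l\le q$ we put
$$P_l(T):=2^{-l}\,\E\|T[g_1,\ldots,g_l]\|_F^4.$$
When $\|T\|_F=1$, the last of these numbers is the acceptance probability of the product test, and identity (\ref{prod}) below is known in that context \cite{HM}.

\begin{Lemma}\label{l:gauss}
Let $T$ be a tensor of order $q\ge1$.
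\begin{itemize}
\item[(i)] $\E\|T[g]\|_F^4\le(1+\lambda(T))\|T\|_F^4\le2\|T\|_F^4$.
\item[(ii)] $\E\|T[g]_{(a-1)}\|_*^4\le2\|T_{(a)}\|_*^4$ for $1\le a\le q$.
\item[(iii)] If $T$ is symmetric and $q=2k$, then $\|T_{(k)}\|^4\le2\sqrt k\,P_l(T)$ for $0\le l\le2k$.
\end{itemize}
\end{Lemma}
\textbf{Proof.} (i) Let $Y=T_{(1)}$. By (\ref{wick}),
$$\E\|T[g]\|_F^4=\|Y\|_F^4+\trace\big((YY^H)^2\big)\le\|Y\|_F^4+\|Y\|^2\|Y\|_F^2.$$

(ii) A singular value decomposition of $T_{(a)}$ gives $T=\sum_j\sigma_jU_j\otimes V_j$. Here $U_j$ and $V_j$ have orders $a$ and $q-a$ and Frobenius norm one. Hence $\|T[g]_{(a-1)}\|_*\le\sum_j\sigma_j\|U_j[g]\|_F$. Now apply the triangle inequality in $L_4$, and part (i) to each $U_j$.

(iii) By (i), $P_l(T)$ is nonincreasing in $l$. Expand $\E|T[g_1,\ldots,g_{2k}]|^4$ by (\ref{wick}), and let $S$ be the set of positions in which the second term is chosen. This gives
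\begin{equation}\label{prod}
P_{2k}(T)=4^{-k}\sum_{S\subseteq[2k]}\trace\big((T_ST_S^H)^2\big).
\end{equation}
All terms are nonnegative, and by symmetry each term with $|S|=k$ is at least $\|T_{(k)}\|^4$. It remains to use $\binom{2k}{k}\ge4^k/(2\sqrt k)$. \qed

\medskip
We shall twice use the following random variable. Let $T$ be symmetric of order $q$ with $\|T\|_F=1$, and let the unit vector $w$ attain $\lambda(T)$. Extend $w_1=w$ to an orthonormal basis $w_1,\ldots,w_d$ of $\C^d$. The numbers $|T[w_{i_1},\ldots,w_{i_q}]|^2$ form a probability distribution on $[d]^q$ that is invariant under permutations of the positions. Let $B$ be the number of positions $j$ with $i_j\ne1$. Then
\begin{equation}\label{count}
\Pr(i_1=\cdots=i_l=1)=\|T[w^l]\|_F^2,\qquad \E B=q\,(1-\lambda(T)).
\end{equation}

\section{$G$-numbers of symmetric powers}

In this section $\N$ is a complex linear space of $d\times d$ matrices satisfying $X=X^T$. We assume that, for some $\tau\in(0,1)$,
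\begin{equation}\label{gap}
\|X\|\le(1-\tau)\|X\|_*\qquad\text{for all }X\in\N.
\end{equation}

\begin{Definition}
For $q\ge2$, let $\N_q$ be the space of symmetric tensors of order $q$ such that fixing any $q-2$ indices leaves a matrix in $\N$. The \emph{$k$-th symmetric power} of $\N$ is the space $\{T_{(k)}:T\in\N_{2k}\}$ of $d^k\times d^k$ matrices.
\end{Definition}

The spaces $\N_q$ are the classical prolongations of $\N$. Contraction maps $\N_{q+1}$ into $\N_q$. If $xx^T\in\N$, then $x^{\otimes2k}\in\N_{2k}$, so symmetric powers preserve the presence of a rank-one matrix. We show that they also amplify the gap (\ref{gap}).

\subsection{Comparison with the nuclear norm}

The first lemma says that contracting twice with a unit vector always shrinks the nuclear norm. The second says that repeated contraction need not shrink the Frobenius norm much if $\lambda(T)$ is close to one.

\begin{Lemma}\label{l:shrink}
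Let $T\in\N_q$, $1\le a\le q-1$ and $\|w\|=1$. Then
$$\|T[w,w]_{(a-1)}\|_*\le(1-\tau)\|T_{(a)}\|_*.$$
\end{Lemma}
\textbf{Proof.} By (\ref{gap}), the functional $X\mapsto w^TXw$ has norm at most $1-\tau$ on $(\N,\|\cdot\|_*)$. The Hahn--Banach theorem gives a matrix $Q$ with $\|Q\|\le1-\tau$ and $w^TXw=\sum_{i,j}Q_{ij}X_{ij}$ on $\N$. For $I\in[d]^{a-1}$ and $J\in[d]^{q-a-1}$, the matrix $(T_{iI,jJ})_{i,j}$ lies in $\N$. So for every matrix $R$ with $\|R\|\le1$,
$$\Big|\sum_{I,J}R_{IJ}T[w,w]_{IJ}\Big|=\Big|\sum_{i,j,I,J}Q_{ij}R_{IJ}T_{iI,jJ}\Big|\le\|Q\otimes R\|\,\|T_{(a)}\|_*\le(1-\tau)\|T_{(a)}\|_*.$$
Maximizing over $R$ proves the lemma. \qed

\begin{Lemma}\label{l:stay}
Let $T$ be symmetric of order $q$ with $\lambda(T)\ge1-\eta$, where $0<\eta\le1/8$. Let the unit vector $w$ attain $\lambda(T)$. Then
$$\|T[w^l]\|_F^2\ge\tfrac12\,9^{-\eta q}\,\|T\|_F^2\qquad\text{for }l\le q/2.$$
\end{Lemma}
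\textbf{Proof.} Assume $\|T\|_F=1$. By (\ref{count}) and Markov's inequality, $B\le2\eta q\le q/4$ with probability at least $1/2$. Given such a value of $B$, the positions with index different from $1$ form a uniformly random $B$-element subset of $[q]$. This subset avoids the first $l$ positions with probability
$$\prod_{j=0}^{B-1}\Big(1-\frac{l}{q-j}\Big)\ge3^{-B}\ge9^{-\eta q}.$$
The first identity in (\ref{count}) completes the proof. \qed

\medskip
We now contract with Gaussian vectors one at a time. At each step, either the fourth moment drops by a fixed factor, or the two lemmas show that the Frobenius norm is already exponentially smaller than the nuclear norm.

\begin{Theorem}\label{t:power}
Assume (\ref{gap}), and let $k$ be a positive multiple of $4$. Then every $T\in\N_{2k}$ satisfies
$$\|T_{(k)}\|\le2k^{1/8}e^{-\tau k/192}\,\|T_{(k)}\|_*.$$
\end{Theorem}
\textbf{Proof.} Write $k=4t$, set $\eta:=\tau/18$, and assume $\|T_{(k)}\|_*=1$. For $0\le l\le3t$ put
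$$T^l:=T[g_1,\ldots,g_l]\in\N_{2k-l},\qquad\nu_l:=\|(T^l)_{(k-l)}\|_*.$$
By Lemma \ref{l:gauss}(ii) and induction, $\E\nu_l^4\le2^l$.

Fix $l<3t$ and values of $g_1,\ldots,g_l$. Suppose first that $\lambda(T^l)\ge1-\eta$, and let $w$ attain $\lambda(T^l)$. The matrix $(T^l)_{(k-l)}$ has more than $t$ row positions and more than $t$ column positions. So Lemma \ref{l:shrink} can be applied $t$ times. Since the Frobenius norm is at most the nuclear norm, we obtain
$$\|T^l[w^{2t}]\|_F\le e^{-\tau t}\nu_l.$$
The order of $T^l$ lies between $5t$ and $8t$, so Lemma \ref{l:stay} applies to these $2t$ contractions. As $8\ln9<18$, it gives
$$\|T^l\|_F^2\le2\cdot9^{8\eta t}e^{-2\tau t}\nu_l^2\le2e^{-\tau t}\nu_l^2.$$
Together with $\lambda(T^l)\le1$, this shows that
\begin{equation}\label{step}
\frac{1+\lambda(T^l)}2\,\|T^l\|_F^4\le\Big(1-\frac\eta2\Big)\|T^l\|_F^4+\frac\eta2\cdot4e^{-2\tau t}\nu_l^4.
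\end{equation}
If instead $\lambda(T^l)<1-\eta$, then (\ref{step}) holds even without its last term.

Multiply (\ref{step}) by $2^{-l}$, take expectations, and use Lemma \ref{l:gauss}(i). We get
$$P_{l+1}(T)\le\Big(1-\frac\eta2\Big)P_l(T)+\frac\eta2\cdot4e^{-2\tau t}\qquad(0\le l<3t).$$
Since $P_0(T)=\|T\|_F^4\le1$, it follows that
$$P_{3t}(T)\le e^{-3\eta t/2}+4e^{-2\tau t}\le5e^{-\tau k/48}.$$
By Lemma \ref{l:gauss}(iii), $\|T_{(k)}\|^4\le10\sqrt k\,e^{-\tau k/48}$. Taking fourth roots proves the theorem. \qed

\subsection{Comparison with the Frobenius norm}

When $k$ is somewhat larger than $\sqrt d$, the nuclear norm on the right can be replaced by the smaller Frobenius norm. This is a version of the birthday phenomenon of \cite{ABDFS,HM}. We need it only for Theorem \ref{t:half}.

\begin{Proposition}\label{p:frob}
Assume (\ref{gap}), let $q:=\lceil64\sqrt d/\tau^2\rceil$, and let $k\ge q$. Then every $T\in\N_{2k}$ satisfies
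$$\|T_{(k)}\|^4\le2\sqrt k\,e^{-k/(4q)}\,\|T\|_F^4.$$
\end{Proposition}
\textbf{Proof.} We first show that $\lambda(R)\le1-1/(2q)$ for all $R\in\N_q$. Suppose not, and assume $\|R\|_F=1$. Define $w$, the basis $(w_i)$ and $B$ for $R$ as in (\ref{count}). Then $\E B<1/2$, so $\Pr(B=0)>1/2$.

The matrix $X$ with entries $X_{ij}=R[w^{q-2},w_i,w_j]$ has the same singular values as $R[w^{q-2}]\in\N$. By symmetry,
\begin{gather*}
\Pr(B=0)=|X_{11}|^2,\qquad\Pr(B=1)=q\sum_{i>1}|X_{1i}|^2,\\
\Pr(B=2)=\binom q2\sum_{i,j>1}|X_{ij}|^2.
\end{gather*}
Split $X$ into its corner entry, the rest of its first row, the rest of its first column, and the remaining block. Using $\binom q2\ge q^2/4$, we get
$$\|X\|_*\le|X_{11}|+\frac2{\sqrt q}+\frac{2\sqrt d}q\le|X_{11}|+\frac\tau2.$$
By (\ref{gap}), $|X_{11}|\le(1-\tau)(|X_{11}|+\tau/2)$, so $|X_{11}|\le1/2$. This contradicts $\Pr(B=0)>1/2$.

The same bound on $\lambda$ holds in $\N_{q'}$ for every $q'>q$: fix the last $q'-q$ indices, apply the bound, and sum over these indices. Lemma \ref{l:gauss}(i) now gives $P_{l+1}(T)\le(1-\frac1{4q})P_l(T)$ for $l<k$. Thus $P_k(T)\le e^{-k/(4q)}\|T\|_F^4$, and Lemma \ref{l:gauss}(iii) finishes the proof. \qed

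\section{Hardness of computing bounds on the $G$-number}

\subsection{A constant gap}

Let $\varphi$ be a formula produced by Theorem \ref{t:pcp}, with $m$ clauses. Let $H$ be its usual conflict graph. The vertices are the $d\le3m$ occurrences of literals. Two vertices are adjacent if they lie in the same clause or are complementary. The degree of $H$ is at most $6$. If $\varphi$ is satisfiable, $H$ has an independent set with one vertex in each clause. Otherwise every independent set has at most $(1-\delta)m$ vertices.

From now on, $\N$ is the space of complex $d\times d$ matrices $X=X^T$ such that
\begin{itemize}
\item $X_{ij}=0$ for every edge $\{i,j\}$ of $H$;
\item the sum $\sum_{i\in K}X_{ii}$ is the same for all clauses $K$.
\end{itemize}

\begin{Proposition}\label{p:base}
If $\varphi$ is satisfiable, then $xx^T\in\N$ for some $x\in\{0,1\}^d$ with $m$ ones. Otherwise (\ref{gap}) holds with $\tau=\delta/56$.
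\end{Proposition}
\textbf{Proof.} In the first case, take the indicator vector of an independent set with one vertex in each clause.

In the second case, let $X\in\N$ have $\|X\|_*=1$ and $\|X\|=1-\alpha$. We must show $\alpha\ge\delta/56$, so we may assume $\alpha\le1/28$. The Takagi factorization writes $X$ as $\sum_j\sigma_ju_ju_j^T$ with orthonormal $u_j\in\C^d$. With $w:=u_1$, we get $X=ww^T+Z$ and $\|Z\|_*=2\alpha$. Below, $w_i$ is the $i$-th coordinate of $w$.

A matrix with entries of modulus at most one, and with at most six nonzero entries in each row and column, has operator norm at most $6$. Pairing $Z$ with such a matrix, and noting that each edge gives two entries, we obtain
\begin{equation}\label{edges}
\sum_{\{i,j\}\text{ edge}}|w_i||w_j|=\sum_{\{i,j\}\text{ edge}}|Z_{ij}|\le6\alpha.
\end{equation}
In each clause $K$ select a vertex $i(K)$ with the largest $|w_i|$. Every other $j\in K$ has $|w_j|^2\le|w_{i(K)}||w_j|$. So by (\ref{edges}), the sum of $|w_j|^2$ over all unselected vertices is at most $6\alpha$.

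Let $c$ be the common value of $\sum_{i\in K}X_{ii}$. Since $\sum_i|Z_{ii}|\le2\alpha$, we have
\begin{equation}\label{flat}
\sum_K|w_{i(K)}^2-c|\le8\alpha.
\end{equation}
Hence $m|c|\ge\sum_K|w_{i(K)}|^2-8\alpha\ge1-14\alpha\ge1/2$.

Call a selected vertex $i$ \emph{heavy} if $|w_i|^2\ge1/(4m)$. Every other selected vertex contributes at least $1/(4m)$ to (\ref{flat}), so there are at most $32\alpha m$ of them. By (\ref{edges}), at most $24\alpha m$ edges join two heavy vertices. Deleting one end of each such edge leaves an independent set of at least $(1-56\alpha)m$ heavy vertices. Therefore $56\alpha\ge\delta$. \qed

\subsection{Large gaps}

Let
$$\V_k:=\{T_{(k)}:T\in\N_{2k}\text{ has real entries}\}\subseteq\R^{d^k\times d^k}.$$
This subspace is defined by linear equations with coefficients $0,\pm1$, which can be listed in time $d^{O(k)}$. If $\varphi$ is satisfiable, it contains the rank-one matrix $x^{\otimes k}(x^{\otimes k})^T$.

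\begin{Theorem}\label{t:one}
Consider the problem of distinguishing, for a given $\A:\R^{n\times n}\to\R^p$, between
$$\text{{\rm(a)} $\Null(\A)$ contains a rank-one matrix}\qquad\text{and}\qquad\text{{\rm(b)} }\hg_1(\A)\le\gamma.$$
\begin{itemize}
\item[(i)] For every constant $\gamma\in(0,1)$, the problem is NP-hard.
\item[(ii)] For $\gamma=2^{-(\log n)^{1-\eps}}$ with fixed $\eps>0$, it has no polynomial-time algorithm unless NP has quasi-polynomial-time algorithms.
\item[(iii)] Suppose that, for some $\alpha>0$, 3-SAT cannot be solved in time $2^{O(m_0^\alpha)}$. Then for some $c>0$ the problem with $\gamma=n^{-c/\log\log n}$ has no polynomial-time algorithm.
\end{itemize}
\end{Theorem}
\textbf{Proof.} Take $\Null(\A)=\V_k$ and $n=d^k$, where $k$ is a multiple of $4$. If $\varphi$ is satisfiable, (a) holds. Otherwise Proposition \ref{p:base} and Theorem \ref{t:power} give $\hg_1(\A)\le e^{-\tau k/200}$ once $k$ exceeds an absolute constant.

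For (i), take $k$ to be a large constant.

For (ii), take the least admissible $k\ge(\log d)^{1/\eps}$. Then $n$ is quasi-polynomial in $m_0$, and $(\log n)^{1-\eps}\le k^{1-\eps^2}=o(k)$.

For (iii), take the least admissible $k\ge m_0^{\alpha/2}$. Then $\log n=O(m_0^\alpha)$ and $\log d=O(\log\log n)$. Hence $k=\log n/\log d=\Omega(\log n/\log\log n)$. \qed

\medskip
In case (b), $\A$ is $s$-good for all $s<1/(2\gamma)$. In SSR this is exactly the situation that linear programming certifies. In LMR, no polynomial-time upper bound on $\hg_1$ is always within a constant factor of its value, unless P $=$ NP. In particular, a bound that is exact for $s=1$, as is stated in \cite[Section 5.2]{KTX} for the bound proposed there, is NP-hard to evaluate.

\section{Hardness of $s$-goodness for large $s$}

\subsection{A block construction}

To reach large $s$, we place a rank-one block next to many copies of a second block. Let $\ell$ and $F$ be linear maps from a real vector space into $\R^b$ and $\R^{b\times b}$, respectively. For $n\ge4b$ put $M:=\lfloor n/b\rfloor-1$ and
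\begin{equation}\label{block}
X(y):=\ell(y)e_1^T\ \oplus\ \frac1M\big(I_M\otimes F(y)\big)\ \oplus\ 0\ \in\R^{n\times n},
\end{equation}
where $e_1\in\R^b$. Let $\W_n$ be the space of all matrices $X(y)$.

\begin{Lemma}\label{l:block}
We have $\|X(y)\|\ge\|\ell(y)\|$ and $\|X(y)\|_*=\|\ell(y)\|+\|F(y)\|_*$. Moreover, for every $c\ge0$,
$$\|X(y)\|_{s,*}\le\|\ell(y)\|+\frac{sc}M+\sum_{i=1}^b\big(\sigma_i(F(y))-c\big)_+.$$
\end{Lemma}
\textbf{Proof.} Apart from zeros, the singular values of $X(y)$ are $\|\ell(y)\|$ and the numbers $\sigma_i(F(y))/M$, each repeated $M$ times. This gives the first two claims. For the third, use $\sigma\le c+(\sigma-c)_+$. \qed

\subsection{Ranks up to $n^{1-\eps}$}

\begin{Theorem}\label{t:poly}
For every fixed $\eps>0$, it is NP-hard to distinguish, for a given $\A:\R^{n\times n}\to\R^p$, between
$$\text{{\rm(a)} }\hg_1(\A)\ge1-\eps\qquad\text{and}\qquad\text{{\rm(b)} }\hg_s(\A)\le\eps\text{ for all }s\le n^{1-\eps}.$$
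\end{Theorem}
\textbf{Proof.} Put $\eta:=\eps/2$. As in Theorem \ref{t:one}, choose a constant $k$ such that $\hg_1(\V_k)\le\eta^4$ whenever $\varphi$ is unsatisfiable. Let $b:=d^{2k}$. For $Y\in\V_k$, let $\ell(Y)\in\R^b$ list the entries of $Y$, and let $F(Y):=\eta Y\oplus0$. Take $\Null(\A)=\W_n$ with any $n\ge(4b)^{1/\eps}$. Then $M\ge n/(2b)\ge n^{1-\eps}$, and the least such $n$ is polynomial in $m_0$.

If $\varphi$ is satisfiable, take $Y\in\V_k$ of rank one. Then $\|\ell(Y)\|=\|Y\|_*$, and Lemma \ref{l:block} gives $\hg_1(\A)\ge1/(1+\eta)\ge1-\eps$.

Otherwise every $Y\in\V_k$ satisfies
$$\|\ell(Y)\|=\|Y\|_F\le(\|Y\|\,\|Y\|_*)^{1/2}\le\eta^2\|Y\|_*.$$
Apply Lemma \ref{l:block} with $c=\eta\|Y\|$. For $s\le M$ it gives
$$\|X(Y)\|_{s,*}\le(\eta^2+\eta^5)\|Y\|_*,\qquad\|X(Y)\|_*\ge\eta\|Y\|_*.$$
Hence $\hg_s(\A)\le\eta+\eta^4\le\eps$. \qed

\subsection{Ranks up to $(1/2-\eps)n$}

For the optimal range we need more. In the unsatisfiable case, almost all singular values of $F(y)$ must be nearly equal, for every $y$. In the satisfiable case, $F(y)$ must almost vanish for some $y$. We obtain this from the fact that $\|Yh\|$, for a random sign vector $h$, fluctuates when $Y$ is our rank-one matrix and concentrates when $\|Y\|\ll\|Y\|_F$. Fourth moments were used to detect rank-one matrices in \cite{BBHKSZ}. We also use the sketch of \cite{AMS} and anticommuting matrices, which appear in a different hardness proof in \cite{BRS}.

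\begin{Theorem}\label{t:half}
Assume ETH, and fix $\eps>0$. Then no polynomial-time algorithm distinguishes, for a given $\A:\R^{n\times n}\to\R^p$, between
$$\text{{\rm(a)} }\hg_1(\A)\ge1-\eps\qquad\text{and}\qquad\text{{\rm(b)} }\hg_s(\A)\le\frac sn+\eps\text{ for all }s\in[n].$$
\end{Theorem}
\textbf{Proof.} Put $\eta:=\eps/3$ and $\rho:=1-1/1458$. Choose an integer $r$, then a perfect square $t$ and a number $\zeta>0$, all depending only on $\eps$, such that
\begin{equation}\label{const}
\rho^r\le\eta^2,\qquad(1+2/t)(1+2\zeta)^r\le1+\eta^2.
\end{equation}
By Propositions \ref{p:frob} and \ref{p:base}, we can choose $k=O(\sqrt d\log d)$ such that $\V:=\V_k$ satisfies
\begin{equation}\label{zeta}
\|Y\|^2\le\zeta\|Y\|_F^2\quad\text{for all }Y\in\V
\end{equation}
whenever $\varphi$ is unsatisfiable. Put $D:=d^k$.

\emph{The construction.} For every $N$ one can construct, in time polynomial in $N$, a list of vectors in $\{-1,1\}^N$ such that a uniformly chosen member has $6$-wise independent uniform coordinates \cite{ABI}. Draw $h_1,\ldots,h_r$ from such a list with $N=D$, and $\xi_1,\ldots,\xi_t$ from such a list with $N=D^r$, all independently. Let $\Omega$ be the resulting uniform sample space. It has size $D^{O(1)}$. By repeating its points we may assume $|\Omega|\ge D^{2r}$.

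Let $f_h:\V\to\R^D$ be the map $Y\mapsto Yh$. For $\omega\in\Omega$ and $y\in\V^{\otimes r}\subseteq\R^{D^{2r}}$, put
$$G_\omega y:=(f_{h_1}\otimes\cdots\otimes f_{h_r})y,\qquad L_\omega y:=t^{-1/2}\big(\langle\xi_j,G_\omega y\rangle\big)_{j=1}^t\in\R^t.$$
The matrices
$$C_j:=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(t-j)},\qquad j\in[t],$$
are symmetric, anticommute, and square to the identity. So for $z\in\R^t$, all $2^t$ singular values of $C(z):=\sum_jz_jC_j$ equal $\|z\|$. Let $b:=2^t|\Omega|$ and
$$F(y):=\frac1b\bigoplus_{\omega\in\Omega}C(L_\omega y),\qquad\ell(y):=\eta y,$$
where $\ell(y)$ is padded with zeros to length $b$. Then
\begin{equation}\label{sv}
\|F(y)\|_*=\E\|L_\omega y\|,\qquad\sum_i\Big(\sigma_i(F(y))-\frac1b\Big)_+=\E\big(\|L_\omega y\|-1\big)_+.
\end{equation}
Take $\Null(\A)=\W_n$ with any $n\ge4b/\eta$.

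\emph{The satisfiable case.} Here $\V$ contains $Y=uu^T$, where $u$ is a unit vector with $m^k\ge2$ nonzero coordinates, all equal. Let $z:=\|Yh_1\|=|\langle u,h_1\rangle|$. By $6$-wise independence,
$$\E z^2=1,\qquad\E z^4=3-2\sum_iu_i^4\ge2,\qquad\E z^6\le15.$$
Thus $\E(z+1)^6\le(15^{1/6}+1)^6\le3^6$. By the Cauchy--Schwarz inequality,
$$1\le\E(z^2-1)^2\le\E\big[|z-1|(z+1)^3\big]\le27\,(2-2\E z)^{1/2}.$$
This means $\E z\le\rho$.

Take the unit vector $y=Y^{\otimes r}$. Given $h_1,\ldots,h_r$, the mean of $\|L_\omega y\|^2$ is $\|G_\omega y\|^2$. Therefore
$$\|F(y)\|_*\le\E\|G_\omega y\|=(\E z)^r\le\eta^2.$$
By Lemma \ref{l:block}, $\hg_1(\A)\ge\eta/(\eta+\eta^2)\ge1-\eps$.

\emph{The unsatisfiable case.} For a $4$-wise independent sign vector $h$ and any real matrix $Y$, expanding the moments gives
\begin{equation}\label{mom}
\E\|Yh\|^2=\|Y\|_F^2,\qquad\E\|Yh\|^4\le\|Y\|_F^4+2\|Y\|^2\|Y\|_F^2.
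\end{equation}
For $Y\in\V$, the last expression is at most $(1+2\zeta)\|Y\|_F^4$ by (\ref{zeta}).

These bounds survive tensoring with a Euclidean space. Indeed, let $y=\sum_jY_j\otimes e_j$ with $Y_j\in\V$ and orthonormal $e_j$. Then $\|(f_h\otimes I)y\|^2=\sum_j\|Y_jh\|^2$ has mean $\|y\|^2$. By the triangle inequality, its $L_2$-norm is at most $(1+2\zeta)^{1/2}\|y\|^2$. Applying this to one factor at a time, we get for every unit $y\in\V^{\otimes r}$
$$\E\|G_\omega y\|^2=1,\qquad\E\|G_\omega y\|^4\le(1+2\zeta)^r.$$
Given $h_1,\ldots,h_r$, the variable $\|L_\omega y\|^2$ is an average of $t$ independent terms. By (\ref{mom}), each has mean $\|G_\omega y\|^2$ and variance at most $2\|G_\omega y\|^4$. With (\ref{const}), this gives $\E\|L_\omega y\|^2=1$ and $\E\|L_\omega y\|^4\le1+\eta^2$. Hence
$$\E\big|\|L_\omega y\|-1\big|\le\E\big|\|L_\omega y\|^2-1\big|\le\eta.$$
Now use (\ref{sv}) and Lemma \ref{l:block} with $c=1/b$. We obtain $\|X(y)\|_*\ge\eta+(1-\eta)=1$. Since $Mb\ge n-2b$, we also obtain
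$$\|X(y)\|_{s,*}\le2\eta+\frac s{n-2b}\le2\eta+\frac sn+\frac{4b}n\le\frac sn+\eps.$$
This proves (b).

\emph{The running time.} With the least admissible $n$, the reduction takes time
$$D^{O(1)}=\exp\big(\sqrt{m_0}\,(\log m_0)^{O(1)}\big).$$
A polynomial-time algorithm separating (a) from (b) would thus solve 3-SAT in time $2^{o(m_0)}$. \qed

\medskip
In terms of verifiable sufficient conditions, the last two theorems read as follows.

\begin{Corollary}
Let $\underline s(\A)$ be a nonnegative integer, computable in polynomial time, such that $\underline s(\A)\le s_*(\A)$ for every $\A$. Fix $\eps>0$. If {\rm P} $\ne$ {\rm NP}, then for infinitely many $n$ there is a transformation with
$$\underline s(\A)=0\qquad\text{and}\qquad s_*(\A)\ge n^{1-\eps}.$$
Under ETH, the same holds with $s_*(\A)\ge(1/2-\eps)n$.
\end{Corollary}
\textbf{Proof.} Apply Theorem \ref{t:poly} or Theorem \ref{t:half} with $\eps/2$. In case (a) we have $\underline s(\A)=s_*(\A)=0$. In case (b), $s_*(\A)$ satisfies the stated bound for large $n$. If the conclusion failed, the test $\underline s(\A)\ge1$ would separate the two cases for all large $n$. \qed

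\medskip
The constant $1/2$ cannot be increased: $s_*(\A)\ge n/2$ holds only for injective $\A$, and injectivity can be checked in polynomial time.

\section{$S$-goodness with few measurements}

\subsection{Hardness with $O(ns)$ measurements}

The transformations constructed so far may use nearly $n^2$ measurements. We now merge their null spaces with that of a random transformation. With $b$ and $M$ as in (\ref{block}), let
$$\D:=\{Y\oplus(I_M\otimes Z)\oplus0:\ Y,Z\in\R^{b\times b}\}\subseteq\R^{n\times n}.$$

\begin{Lemma}\label{l:merge}
Let $\W\subseteq\D$ be a subspace, and let $\V\subseteq\R^{n\times n}$ have codimension at most $p_0$. Then $\W':=\W+(\V\cap\D^\perp)$ contains $\W$, has codimension at most $p_0+2b^2$, and satisfies
$$\hg_s(\W')\le\hg_s(\W)+2\hg_s(\V).$$
\end{Lemma}
\textbf{Proof.} The codimension bound follows from $\dim\D=2b^2$. Let $X_0,\ldots,X_M$ be the first $M+1$ diagonal $b\times b$ blocks of a matrix $X$. Its orthogonal projection onto $\D$ is
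$$\Pi X=X_0\oplus\Big(I_M\otimes\frac1M\sum_{j=1}^MX_j\Big)\oplus0.$$
Hence $\|\Pi X\|_*\le\sum_{j=0}^M\|X_j\|_*\le\|X\|_*$. If $X\in\W'$, then $\Pi X\in\W$ and $X-\Pi X\in\V$. Therefore
$$\|X\|_{s,*}\le\hg_s(\W)\|\Pi X\|_*+\hg_s(\V)\|X-\Pi X\|_*\le\big(\hg_s(\W)+2\hg_s(\V)\big)\|X\|_*,$$
as claimed. \qed

\begin{Theorem}\label{t:few}
For every $\eps>0$ there is a constant $C$ with the following property. Let $s=s(n)\in[n]$ be computable in time polynomial in $n$, and consider only transformations $\A:\R^{n\times n}\to\R^p$ with $p\le Cns$. No randomized polynomial-time algorithm distinguishes
\begin{itemize}
\item[(i)] the case that $\Null(\A)$ contains a rank-one matrix from the case $\hg_s(\A)\le\eps$, if $s$ is constant and ${\rm NP}\not\subseteq{\rm BPP}$;
\item[(ii)] $\hg_1(\A)\ge1-\eps$ from $\hg_s(\A)\le\eps$, if $s\le n^{1-\eps}$ and ${\rm NP}\not\subseteq{\rm BPP}$;
\item[(iii)] $\hg_1(\A)\ge1-\eps$ from $\hg_s(\A)\le s/n+\eps$, if randomized ETH holds.
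\end{itemize}
\end{Theorem}
\textbf{Proof.} For (i), let $\W:=\{Y\oplus0:Y\in\V_k\}$ and $b:=d^k$, with $k$ as in Theorem \ref{t:one}(i) for $\gamma=\eps/(3s)$. For (ii) and (iii), let $\W$ be the space $\W_n$ from the proof of Theorem \ref{t:poly} or \ref{t:half}, with $\eps/3$ in place of $\eps$. In all cases $\W\subseteq\D$. Each construction allows every $n$ above a fixed polynomial in $b$, so we may also require $n\ge\max\{4b,b^2\}$.

Let $\A_0$ consist of $p_0=C_0ns$ measurements with independent uniform $\pm1$ entries. Let $\delta_{2s}$ be the least number such that
$$\big|\,p_0^{-1}\|\A_0X\|^2-\|X\|_F^2\,\big|\le\delta_{2s}\|X\|_F^2$$
for all $X$ of rank at most $2s$. By \cite[Theorem 2.3]{CP}, if $C_0=C_0(\eps)$ is large enough, then $\delta_{2s}\le\eps/5$ with probability at least $0.99$. By \cite[Theorem 6.1]{KTX}, the inequality $\delta_{2s}<\sqrt2-1$ implies $\hg_s(\A_0)\le\sqrt2\,\delta_{2s}$. So $\hg_s(\A_0)\le\eps/3$ with probability at least $0.99$.

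Apply Lemma \ref{l:merge} with $\V=\Null(\A_0)$, and take $\Null(\A)=\W'$. Then $p\le(C_0+2)ns$. If $\varphi$ is satisfiable, the first alternative holds because $\W\subseteq\W'$. Otherwise the second alternative holds with probability at least $0.99$. \qed

\subsection{Comparison with earlier hardness results}

In SSR, Tillmann and Pfetsch \cite{TP} and Bandeira, Dobriban, Mixon and Sawin \cite{BDMS} proved hardness of the exact null space and RIP conditions, and Weed \cite{Weed} proved hardness of approximation for RIP. In these results the sparsity level grows with the input. It has to, since for fixed $s$ one can enumerate all supports. Theorems \ref{t:one}, \ref{t:poly} and \ref{t:half} thus have no analogue for vectors.

Exact rank problems over linear spaces of matrices have long been known to be NP-hard \cite{BFS}. Guruswami, Ren and Tang \cite{GRT} recently used moment matrices to show that, over $\mathbb F_{2^r}$, it is hard to distinguish subspaces of minimum rank one from those of large minimum rank. Their three ranges of parameters are those of Theorem \ref{t:one}, and $\V_k$ is also a space of moment matrices. A large minimum rank, however, does not imply even $1$-goodness, because one singular value may dominate all the others. Theorem \ref{t:power} supplies the control of singular values that goodness requires.

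Harrow and Montanaro \cite{HM}, building on \cite{ABDFS}, proved constant-gap hardness of optimization over product states, by a reduction of size $\exp(\sqrt{m_0}\,(\log m_0)^{O(1)})$. Up to the passage from complex to real matrices, their work already rules out constant-factor approximation of $\hg_1$ under ETH. Propositions \ref{p:frob} and \ref{p:base} give a short proof of their result in the real, rational form that we need, and we claim no novelty for that statement. Dimension-free results on states that nearly pass symmetry tests also appear in \cite{JW}. To our knowledge, constant-gap NP-hardness for product states remains open. Working with the nuclear norm is what allows a constant power $k$, and hence NP-hardness, in Theorem \ref{t:one}. We know of no earlier result that separates $s_*=0$ from a polynomially large $s_*$.

\section{Conclusion}

We have determined how much of the goodness of an arbitrary linear transformation can be guaranteed to be certifiable in polynomial time. Unless P $=$ NP, every efficient sufficient condition fails to certify even $1$-goodness for some transformations that are $n^{1-\eps}$-good. Under ETH the same is true up to the optimal level $(1/2-\eps)n$. Under randomized reductions, the hardness persists with $O(ns)$ measurements.

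These are worst-case statements. They do not concern typical Gaussian transformations, and they do not exclude certificates for specially designed ones. We also do not know whether Theorem \ref{t:half} follows from P $\neq$ NP alone, or whether $\hg_1$ is NP-hard to approximate within a fixed power of $n$.

\end{document}
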